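# THE SUBDIFFERENTIAL OF THE DECONVOLUTION: EXACT FORMULAS AND A CONVERSE TO VOLLE'S THEOREM

Claude

*Autonomous unpublished manuscript*

Volle proved that the subdifferential of the deconvolution $h\boxminus k$ of two closed proper convex functions is the parallel star-difference $\partial h\boxminus\partial k$, provided that $k^*$ is finite and continuous and $h^*-k^*$ is convex. We show that, for a proper deconvolution on any Banach space, both conditions are necessary (continuity being taken in the Mackey topology). We also give exact formulas that remain true without them. If $k^*$ is merely finite on the dual of a Banach space, then $\partial(h\boxminus k)$ is the active part of $\partial h\boxminus\partial k$ outside a $\sigma$-porous set. If, in addition, $h\boxminus k$ is finite and continuous at one point, this active part and the normal cone to the domain generate the subdifferential everywhere. We prove locally convex versions of the formulas, one of which contains Volle's theorem.

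## 1. Preliminaries

Let $X$ and $Y$ be nonzero real Hausdorff locally convex spaces, each the dual of the other under a pairing $\langle\cdot,\cdot\rangle$. Whenever $X$ is said to be a Banach space, $Y=X^*$ carries the Mackey topology $\tau(X^*,X)$, which is the norm topology if $X$ is reflexive. We write $\Gamma_0$ for the proper lower semicontinuous convex functions, $\partial_\varepsilon$ for the $\varepsilon$-subdifferential, $I_C$ for the indicator function of $C$, and $\operatorname{core}C$ for its algebraic interior. Standard facts of convex analysis can be found in [25].

Fix $h,k\in\Gamma_0(X)$. Their deconvolution $g=h\boxminus k$, due to Hiriart-Urruty and Mazure [11], is
$$g(x)=\sup_{u\in\operatorname{dom}k}\{h(x+u)-k(u)\}.$$
Put $\varphi=h^*$ and $\psi=k^*$. Let $d=\varphi-\psi$ on $\operatorname{dom}\varphi$ and $d=+\infty$ elsewhere. Exchanging two suprema gives Hiriart-Urruty's formula [10]
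$$g=d^*.\tag{1}$$
In particular, if $g$ is proper, then $d\ge g^*>-\infty$ and $\operatorname{dom}\varphi\subset\operatorname{dom}\psi$.

The star-difference of two sets is $A\overset{*}{-}B=\{x:x+B\subset A\}$. The parallel star-difference $T=\partial h\boxminus\partial k$ is defined in [23] by
$$y\in T(x)\iff x\in\partial\varphi(y)\overset{*}{-}\partial\psi(y).$$
Let $R=\{y:\partial\psi(y)\neq\emptyset\}$ be the range of $\partial k$. A point outside $R$ belongs to $T(x)$ for every $x$.

The main theorem of Volle [23, Theorem 2] states that
$$\partial(h\boxminus k)=\partial h\boxminus\partial k\tag{2}$$
under the hypotheses

**(H1)** $k^*$ is finite and continuous on $Y$;

**(H2)** $d=h^*-k^*$ is convex.

In Section 3 we remove (H2) and, in Banach spaces, the continuity in (H1). This gives an exact formula off a small set, and a formula at every point when $g$ is finite and continuous somewhere. In Section 4 we keep (H2) and reduce (H1) to continuity at one point of $\operatorname{dom}h^*$, together with the inclusion $\operatorname{dom}h^*\subset\operatorname{dom}k^*$. Formula (2) then holds up to the points outside $R$. Finally, we prove that in a Banach space, for $g$ proper, (2) is equivalent to the conjunction of (H1) and (H2).

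Section 4 relies on the following published results.

**(F1)** (Rockafellar [19].) If $X$ is a Banach space, $f_1,f_2\in\Gamma_0(X)$ and $\partial f_1\subset\partial f_2$, then $f_1=f_2+c$ for some $c\in\mathbb R$.

**(F2)** (Pérez-Aros and Thibault [17], extending Saint Raymond [20].) Let $X$ be a Banach space, and suppose that $k-\langle\cdot,y\rangle$ attains its minimum for all $y$ in a Mackey open set $O$. Then these functions have weakly compact sublevel sets. Consequently, by a theorem of Moreau [16], $k^*$ is finite and Mackey continuous on $O$.

**(F3)** (Davis, Figiel, Johnson and Pełczyński [8].) Every weakly compact subset of a Banach space $X$ lies in the image of the unit ball of a reflexive Banach space $Z$ under an injective bounded linear map $J:Z\to X$.

**(F4)** A reflexive Banach space has an equivalent norm that is Fréchet differentiable off the origin (Troyanski [21]). On such a space, a proper lower semicontinuous function with monotone Fréchet subdifferential is convex (Correa, Jofré and Thibault [7]; see also [15, Theorem 3.56]).

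We also need a notion of small set. By a *disc* we mean a closed, bounded, absolutely convex set $W\subset X$ whose linear span $E$ is complete for the gauge $\|\cdot\|_W$ of $W$. Examples are the unit ball of a Banach space and any weakly compact absolutely convex set.

A set $F\subset X$ is *$W$-porous* if there is $c>0$ such that, for all $x\in F$ and $t>0$, some $u\in W$ satisfies
$$(x+tu+ctW)\cap F=\emptyset .$$
A countable union of such sets is *$\sigma$-$W$-porous*. We omit $W$ when it is the unit ball of a Banach space. A $W$-porous set meets each translate of $E$ in a $\|\cdot\|_W$-nowhere dense set. By Baire's theorem and the boundedness of $W$, a $\sigma$-$W$-porous set therefore has dense complement in $X$.

A disc defines the seminorm $|y|=\sup_{w\in W}\langle w,y\rangle$ on $Y$. By the bipolar theorem, $\sup_{|z|\le1}\langle u,z\rangle$ equals $\|u\|_W$ for $u\in E$ and $+\infty$ otherwise. Hence, if $\psi\le c$ on $\{z:|z-y|\le r\}$ with $r>0$, Fenchel's inequality yields
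$$\operatorname{dom}k\subset E,\qquad \langle u,y\rangle-k(u)\le c-r\|u\|_W\quad(u\in\operatorname{dom}k).\tag{3}$$

## 2. On the minimisers and the convexity of a difference of convex functions

For $x\in\operatorname{dom}g$ and $\varepsilon\ge0$, set
$$M_\varepsilon(x)=\{y\in\operatorname{dom}\varphi:\langle x,y\rangle-d(y)\ge g(x)-\varepsilon\}.$$
By (1), these are the $\varepsilon$-minimisers of $d-\langle x,\cdot\rangle$. Write $M=M_0$, and let $M(x)=\emptyset$ for $x\notin\operatorname{dom}g$. The second part of the next lemma is an estimate of Valadier's type [22].

**Lemma 1.** *Let $x\in\operatorname{dom}g$.*

(i) *One has $M_\varepsilon(x)\subset\partial_\varepsilon g(x)$ for $\varepsilon\ge0$, and $M(x)\subset T(x)$.*

(ii) *If $x\in\operatorname{core}\operatorname{dom}g$, $y\in\partial g(x)$ and $\varepsilon>0$, then*
$$\langle v,y\rangle\le\sup_{z\in M_\varepsilon(x)}\langle v,z\rangle\qquad\text{for all }v\in X.$$

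**Proof:** (i) The first inclusion follows from $g\ge\langle\cdot,y\rangle-d(y)$. If $y\in M(x)$, $u\in\partial\psi(y)$ and $z\in\operatorname{dom}\varphi$, then
$$\varphi(z)-\varphi(y)\ge\langle x,z-y\rangle+\psi(z)-\psi(y)\ge\langle x+u,z-y\rangle .$$
Thus $x+\partial\psi(y)\subset\partial\varphi(y)$.

(ii) For $z\in\operatorname{dom}\varphi$ put $e(z)=g(x)-\langle x,z\rangle+d(z)\ge0$. For $t>0$,
$$t\langle v,y\rangle\le g(x+tv)-g(x)=\sup_{z\in\operatorname{dom}\varphi}\{t\langle v,z\rangle-e(z)\}.$$
Choose $s>0$ such that $c=g(x+sv)-g(x)$ is finite. Then $s\langle v,z\rangle\le c+e(z)$. If $0<t<s$ and $e(z)>\varepsilon$, it follows that
$$t\langle v,z\rangle-e(z)\le tc/s-(1-t/s)\varepsilon .$$
For small $t$ the right side is less than $t\langle v,y\rangle$. The supremum may then be restricted to $M_\varepsilon(x)$, and dropping $-e(z)$ gives the claim. ∎

The next lemma is a variant, for $\varepsilon$-subdifferentials, of Kenderov's generic continuity argument for monotone operators [12]. Obtaining porosity from monotonicity is an idea of Preiss and Zajíček [18].

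**Lemma 2.** *Let $W$ be a disc and $f\in\Gamma_0(X)$. Let $\theta=\sup_i\{\langle u_i,\cdot\rangle-c_i\}$ be finite on $Y$, where $u_i\in W$ and $c_i\in\mathbb R$. Then*
$$\lim_{\varepsilon\downarrow0}\operatorname{diam}\theta(\partial_\varepsilon f(x))=0\tag{4}$$
*for all $x\in\operatorname{core}\operatorname{dom}f$ outside a $\sigma$-$W$-porous set.*

**Proof:** For rationals $\alpha<\beta$ and an integer $n\ge1$, let $F(\alpha,\beta,n)$ be the set of $x\in\operatorname{dom}f$ such that every $\partial_\varepsilon f(x)$, $\varepsilon>0$, contains points $y,z$ with
$$|y|\le n,\qquad|z|\le n,\qquad\theta(y)<\alpha,\qquad\theta(z)>\beta .$$

Let $x\in\operatorname{core}\operatorname{dom}f$. The function $f(x+\cdot)$ is convex and lower semicontinuous on the Banach space $E$, and $0$ lies in the core of its domain. So $f\le f(x)+c$ on $x+rW$ for some $c,r>0$, whence $|y|\le(c+1)/r$ on $\partial_1f(x)$. Also $|\theta(y)-\theta(z)|\le|y-z|$. The sets $\theta(\partial_\varepsilon f(x))$, $0<\varepsilon\le1$, are therefore nonempty, bounded and nested. If (4) fails, $x$ belongs to some $F(\alpha,\beta,n)$.

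It remains to show that $F=F(\alpha,\beta,n)$ is $W$-porous. Let $x\in F$ and $t>0$, and put $\gamma=\beta-\alpha$ and $\varepsilon=t\gamma/4$. Choose $z\in\partial_\varepsilon f(x)$ with $|z|\le n$, and an index $i$, such that $\langle u_i,z\rangle-c_i>\beta$. Suppose that
$$x'=x+tu_i+w\in F,\qquad\|w\|_W\le t\gamma/(4n).$$
Choose $y\in\partial_\varepsilon f(x')$ with $|y|\le n$ and $\theta(y)<\alpha$. Then $\langle u_i,y-z\rangle<-\gamma$. Adding the two $\varepsilon$-subgradient inequalities gives
$$-2\varepsilon\le\langle x'-x,y-z\rangle<-t\gamma+2n\|w\|_W\le-2\varepsilon,$$
a contradiction. ∎

The last lemma deduces the convexity of a difference from its star-difference operator.

**Lemma 3.** *Let $Z$ be a reflexive Banach space, $\Phi,\Psi\in\Gamma_0(Z)$ and $O=\operatorname{int}\operatorname{dom}\Psi$. If $S(w)=\partial\Phi(w)\overset{*}{-}\partial\Psi(w)$ is monotone on $O$, then $\Phi-\Psi$ is convex on $O$.*

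**Proof:** Renorm $Z$ as in (F4). Given $w_0\in O\cap\operatorname{dom}\Phi$, take an open ball $B\subset O$, with centre $w_0$ and radius $r$, on which $\Psi$ is bounded. The function $b(w)=(r^2-\|w-w_0\|^2)^{-1}$ is convex and Fréchet differentiable on $B$, and tends to $+\infty$ at its boundary.

For $\eta>0$ let $G=\Phi-\Psi+\eta b$ on $B$, and $G=+\infty$ elsewhere. Since $\Phi$ is bounded below on $B$, the function $G$ is proper and lower semicontinuous.

Let $\xi$ be a Fréchet subgradient of $G$ at $w$. For every $u\in\partial\Psi(w)$, the functional $\xi-\eta\nabla b(w)+u$ is a Fréchet subgradient of the convex function $\Phi$ at $w$, so it belongs to $\partial\Phi(w)$. Hence $\xi\in S(w)+\eta\nabla b(w)$. This operator is monotone, so $G$ is convex by (F4).

Letting $\eta\downarrow0$ shows that $\Phi-\Psi$ is convex on $B$. It is thus locally convex, and hence convex, on every segment of the convex set $O\cap\operatorname{dom}\Phi$. On the rest of $O$ it equals $+\infty$. ∎

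## 3. On the subdifferential of the deconvolution without convexity of $h^*-k^*$

Without (H2), Volle [23, Theorem 1] showed that a subgradient $y\in\partial g(x)$ lies in $T(x)$ if $\psi$ is finite and continuous at $y$ and $d(y)=d^{**}(y)$. The last equality is an assumption there. Later formulas for the subdifferential of a deconvolution [24], of a supremum [9] or of a conjugate [6] apply very generally, but involve approximate minimisers or enlargements of the subdifferential.

Exact minimisers appear in the finite-dimensional results of Benoist and Hiriart-Urruty [3]. In a Banach space, when $\psi$ is finite, they also exist at the points of Fréchet differentiability of $g$ (see [1]). In general, however, $g$ may have no such points, and $d$ need not be weakly lower semicontinuous.

The closest precedent for our first theorem is Lau's category argument for farthest points [13], extended by Augé [2], which concerns the case $h=\|\cdot\|$. Generic attainment of suprema of translates is also studied in [5].

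**Definition:** The *active part* of $(\partial h\boxminus\partial k)(x)$ is the set of its elements $y$ such that
$$(h\boxminus k)(x)+h^*(y)=\langle x,y\rangle+k^*(y)<+\infty .$$
By Lemma 1(i), this set is $M(x)$.

Given a disc $W$, let $U$ be the set of $y\in Y$ such that $\psi$ is bounded above on $\{z:|z-y|\le r\}$ for some $r>0$. At these points $\psi$ is finite and $|\cdot|$-continuous. Two choices of $W$ matter here.

- If $X$ is a Banach space and $W$ is its unit ball, then $U$ is the norm interior of $\operatorname{dom}k^*$.
- If (H1) holds, let $W$ be the polar of a closed absolutely convex neighbourhood of $0$ on which $\psi$ is bounded above. Then $W$ is weakly compact and $0\in U$. Since $\psi$ is finite and convex, $U=Y$.

**Theorem 1.** *Let $h,k\in\Gamma_0(X)$ and let $W$ be a disc. There is a $\sigma$-$W$-porous set $P$ such that, for every $x\in(\operatorname{core}\operatorname{dom}g)\setminus P$, either $\partial g(x)\cap U=\emptyset$ or*
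$$\partial(h\boxminus k)(x)=M(x)\subset(\partial h\boxminus\partial k)(x).\tag{5}$$
*In particular, if $U=Y$, then (5) holds at all these points.*

**Proof:** We may assume that $g$ is proper and that $U$ contains a point $y_0$. By (3), $\operatorname{dom}k\subset E$. For rational $m$ define
$$\theta_m(z)=\sup_{u\in\operatorname{dom}k}\frac{\langle u,z\rangle-k(u)-m}{1+\|u\|_W}.$$
The slopes $u/(1+\|u\|_W)$ lie in $W$, and $\theta_m(z)\le|z-y_0|+|\psi(y_0)-m|$. So Lemma 2 applies to $g$ and $\theta_m$. Let $P$ be the union of the resulting exceptional sets over all rational $m$. Observe that
$$\theta_m(z)\le0\iff\psi(z)\le m .$$

Let $x\in(\operatorname{core}\operatorname{dom}g)\setminus P$ and $y\in\partial g(x)\cap U$, and take a rational $m>\psi(y)$. For some $\rho>0$ we have $\psi\le m-\rho$ on $\{z:|z-y|\le\rho\}$. Then (3) gives $\theta_m(y)\le-\rho$. By (4), for all small $\varepsilon>0$,
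$$\theta_m\le-\rho/2\quad\text{on }\partial_\varepsilon g(x).$$
Since $\theta_m$ is $1$-Lipschitz for $|\cdot|$, we obtain $\psi\le m$ on the $|\cdot|$-ball of radius $\rho/2$ about each point of $\partial_\varepsilon g(x)$. In particular, $\partial g(x)\subset U$ and, by Lemma 1(i), $\psi\le m$ on $M_\varepsilon(x)$.

Now let $v\in\operatorname{dom}h$. Every $z\in M_\varepsilon(x)$ satisfies
$$\langle v,z\rangle-h(v)\le\varphi(z)=d(z)+\psi(z)\le\langle x,z\rangle-g(x)+\varepsilon+m .$$
Lemma 1(ii), applied in the direction $v-x$, gives
$$\langle v-x,y\rangle\le h(v)-g(x)+\varepsilon+m .$$
Let $\varepsilon\downarrow0$, then $m\downarrow\psi(y)$, and take the supremum over $v$. We get
$$\varphi(y)\le\langle x,y\rangle-g(x)+\psi(y),$$
that is, $y\in M(x)$. As $\partial g(x)\subset U$, the same argument applies to every element of $\partial g(x)$. The remaining inclusions are in Lemma 1(i). ∎

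**Corollary.** *If $X$ is a Banach space and $k^*$ is finite on $X^*$, then (5) holds for every $x\in X$ outside a $\sigma$-porous set.*

**Proof:** Outside $\operatorname{dom}g$, both $\partial g(x)$ and $M(x)$ are empty. The points of $\operatorname{dom}g$ outside its core lie on the boundaries of the sets $\{g\le n\}$, $n\in\mathbb N$. It therefore suffices to check that the boundary of a closed convex set $C$ is porous.

Let $x$ be a boundary point and $t>0$. Take $z\notin C$ with $\|z-x\|\le t/2$, a functional $y$ of norm one with $\sup_C\langle\cdot,y\rangle<\langle z,y\rangle$, and a unit vector $w$ with $\langle w,y\rangle\ge1/2$. The ball with centre $z+tw/2$ and radius $t/4$ misses $C$. ∎

The first alternative in Theorem 1 cannot be omitted, even in the Euclidean plane. Let
$$Q=\{y:y_2\ge y_1^2\},\qquad C=\{u:u_2\le-u_1^2/4\},\qquad h^*=\|\cdot\|+I_Q,\qquad k=I_C .$$
Then $\psi(0)=0$ and $\psi(y)=y_1^2/y_2$ for $y_2>0$. Thus $\psi\le1$ on $Q$, and $\psi(s,s^2)=1$ for $s\ne0$. By (1), $g=1$ on the unit ball, so $\partial g(x)=\{0\}$ for $\|x\|<1$. But $\partial\varphi(0)$ lies in the strip $\{|u_1|\le1\}$, which contains no translate of $\partial\psi(0)=C$. Hence $\partial g(x)\cap T(x)=\emptyset$ on a nonempty open set.

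We next obtain a formula at every point of the domain. The reconstruction of a subdifferential from a dense set of points is known in Banach spaces (Borwein and Yao [4, Theorem 4.12]), and we adapt that argument to our setting. Write $N(x)$ for the normal cone to $\operatorname{dom}g$ at $x$.

**Theorem 2.** *Let $h,k\in\Gamma_0(X)$. Assume either (H1), or that $X$ is a Banach space and $k^*$ is finite. If $h\boxminus k$ is finite and continuous at some point, then for every $x\in\operatorname{dom}(h\boxminus k)$,*
$$\partial(h\boxminus k)(x)=N(x)+\bigcap_V\overline{\operatorname{co}}\bigcup_{x'\in x+V}M(x'),\tag{6}$$
*where $V$ runs over the neighbourhoods of $0$ in $X$.*

**Proof:** The function $g$ is continuous and subdifferentiable on $\Omega=\operatorname{int}\operatorname{dom}g$. By Theorem 1, $M$ has nonempty values on a dense subset of $\Omega$. Denote the intersection in (6) by $D$.

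Let $z\in\Omega$ and $\eta>0$. Choose $V$ such that $g(z+w)\le g(z)+\eta$ and $g(x+w)\ge g(x)-\eta$ for $w\in V$. For such $w$ and $y'\in M(x+w)$,
$$\langle z-x,y'\rangle\le g(z+w)-g(x+w)\le g(z)-g(x)+2\eta .$$
Every $y\in D$ thus satisfies $\langle z-x,y\rangle\le g(z)-g(x)$ for $z\in\Omega$, and by convexity for $z\in\operatorname{dom}g$. Hence $D\subset\partial g(x)$, and so $N(x)+D\subset\partial g(x)$.

Conversely, fix $y\in\partial g(x)$ and put $f=g-g(x)-\langle\cdot-x,y\rangle\ge0$. Given $z\in\Omega$, choose $c>0$ and an absolutely convex neighbourhood $V_0$ of $0$ such that $f\le c$ on $z+2V_0$. For every $t\in(0,1)$ and every neighbourhood $V\subset V_0$ of $0$, density provides
$$w\in V,\qquad x'=x+t(z+w-x),\qquad y'\in M(x').$$
Monotonicity of $\partial g$ gives $\langle z+w-x,y'-y\rangle\ge0$. Since $y'-y\in\partial f(x')$, we have for all $w'\in V_0$
$$c\ge f(z+w+w')-f(x')\ge(1-t)\langle z+w-x,y'-y\rangle+\langle w',y'-y\rangle\ge\langle w',y'-y\rangle .$$
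Direct the pairs $(t,V)$ by letting $t$ decrease to $0$ and $V$ shrink. The net $(y')$ is equicontinuous, so it has a weak cluster point $\bar y$. Since $x'\to x$, we have $\bar y\in D$. Since $\langle w,y'-y\rangle\to0$, we have $\langle z-x,\bar y-y\rangle\ge0$.

Thus $D$ is nonempty, and its support function $\sigma_D$ satisfies $\sigma_D\ge\langle\cdot,y\rangle$ on the convex set $C=(\Omega-x)\cup\{0\}$. Moreover, $\sigma_D\le g(x+\cdot)-g(x)$, so $\sigma_D$ is continuous on $\Omega-x$. The Moreau–Rockafellar sum rule gives
$$y\in\partial(\sigma_D+I_C)(0)=D+N(x).\qquad∎$$

Consider the example of [23], where $X$ is a Hilbert space, $h=\|\cdot\|$ and $k=\|\cdot\|^2/2$. Both inclusions in (2) fail there. One finds $M(x)=\{x/\|x\|\}$ for $x\ne0$, while $M(0)$ is the unit sphere. So (5) fails only at the origin, where (6) correctly gives the unit ball.

The continuity assumption on $g$ in Theorem 2 cannot be dropped. On $\mathbb R$, the conjugates $\varphi(y)=y^2+e^{-y^2}$ and $\psi(y)=y^2$ give $g=I_{\{0\}}$, and $M$ is everywhere empty.

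## 4. On the validity of the parallel star-difference formula

When $d\in\Gamma_0(Y)$, the formula of Martínez-Legaz and Seeger [14] describes $\partial g$ through all the $\varepsilon$-subdifferentials of $\varphi$ and $\psi$. The next theorem uses only exact subdifferentials, under the condition

**(Q)** $\operatorname{dom}h^*\subset\operatorname{dom}k^*$, and $k^*$ is continuous at some point $y_0\in\operatorname{dom}h^*$.

The inclusion in (Q) is automatic if $g$ is proper. Since (H1) implies both (Q) and $R=Y$, the implication (i) ⇒ (ii) below contains [23, Theorem 2].

**Theorem 3.** *Let $h,k\in\Gamma_0(X)$ satisfy (Q), and consider the following statements:*

(i) *$d$ is convex;*

(ii) *$g$ is proper and $(\partial h\boxminus\partial k)(x)=\partial(h\boxminus k)(x)\cup(Y\setminus R)$ for all $x\in X$;*

(iii) *$g$ is proper and $\partial(h\boxminus k)\subset\partial h\boxminus\partial k$;*

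(iv) *the operator $x\mapsto(\partial h\boxminus\partial k)(x)\cap R$ is monotone.*

*Then* (i) *implies* (ii)*, and* (ii) *implies* (iii) *and* (iv)*. If $X$ is a Banach space,* (i)–(iii) *are equivalent. If, in addition, $X$ is reflexive or $h$ is finite and continuous at some point, all four statements are equivalent.*

**Proof:** For $y\in\operatorname{dom}\psi$ and $0<t\le1$, the point $y_t=(1-t)y+ty_0$ lies in $\operatorname{int}\operatorname{dom}\psi$, where $\psi$ is continuous. Any $f\in\Gamma_0(Y)$ finite at $y_0$ satisfies $f(y_t)\to f(y)$ as $t\downarrow0$. Consequently
$$d(y_t)\to d(y)\qquad(y\in\operatorname{dom}\psi).\tag{7}$$

*(i) ⇒ (ii).* The convex function $d$ is lower semicontinuous at each point of $\operatorname{int}\operatorname{dom}\psi$ and finite at $y_0$. Its lower semicontinuous hull is therefore proper and equals $d^{**}=g^*$. Hence $g$ is proper, and $g^*=d$ on $\operatorname{int}\operatorname{dom}\psi$. By (7), this equality extends to $\operatorname{dom}\psi$. Thus $\varphi=g^*+\psi$ on $Y$, so $\partial g^*+\partial\psi\subset\partial\varphi$. This says that $\partial g\subset T$. We already know that $Y\setminus R\subset T(x)$.

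Now let $y\in T(x)\cap R$. Both $\partial\psi(y)$ and $\partial\varphi(y)$ are nonempty. Take $z\in\operatorname{dom}\varphi\cap\operatorname{int}\operatorname{dom}\psi$ and put $v=z-y$. The directional derivatives $\varphi'(y;v)$ and $\psi'(y;v)$ are finite.

The sublinear function $\psi'(y;\cdot)$ is bounded above near $v$. At $v$ it therefore agrees with its biconjugate, the support function of $\partial\psi(y)$. The inclusion $x+\partial\psi(y)\subset\partial\varphi(y)$ and the convexity of $d$ now give
$$\langle x,v\rangle\le\varphi'(y;v)-\psi'(y;v)=d'(y;v)\le d(z)-d(y).$$
By (7), $\langle x,z-y\rangle\le d(z)-d(y)$ for all $z\in\operatorname{dom}\varphi$. Hence $y\in M(x)\subset\partial g(x)$.

*(ii) ⇒ (iii) and (iv).* These are immediate, since $\partial g$ is monotone.

*(iii) ⇒ (i), for $X$ a Banach space.* Since $g^*\le d$, the function $g^*$ is finite at $y_0$. The sum rule and (iii) give
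$$\partial(g^*+\psi)=\partial g^*+\partial\psi\subset\partial\varphi .$$
Invert these operators and apply (F1) to $(g^*+\psi)^*$ and $h$. We get $\varphi=g^*+\psi+c$ for a constant $c$. So $d=g^*+c+I_{\operatorname{dom}\varphi}$ is convex.

*(iv) ⇒ (i), under either additional assumption.* It suffices to prove that $d$ is convex on a convex set containing all $y_t$ with $y\in\operatorname{dom}\varphi$ and $0<t\le1$. Indeed, each function $y\mapsto d(y_t)$ is then convex on $\operatorname{dom}\varphi$, and (7) applies. If $X$ is reflexive, this follows from Lemma 3, because $\operatorname{int}\operatorname{dom}\psi\subset R$.

Suppose instead that $h$ is finite and continuous at some point. We reduce the problem to a reflexive space. Choose a closed absolutely convex neighbourhood $V$ of $0$ in $Y$ and $c\in\mathbb R$ with $\psi\le c$ on $y_0+V$. Its polar $W$ is weakly compact. Take $J:Z\to X$ for $W$ as in (F3). Then $E\subset JZ$, and $\|s\|_Z\le\|Js\|_W$ whenever $Js\in E$. By (3), the function $\Psi=(k\circ J)^*\in\Gamma_0(Z^*)$ satisfies
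$$\Psi\circ J^*=\psi,\qquad\Psi(J^*y_0+w)\le c\quad(\|w\|_{Z^*}\le1).$$
Hence $O=\operatorname{int}\operatorname{dom}\Psi$ contains all the points $J^*y_t$. Since $\operatorname{dom}k\subset JZ$, the equality case of Fenchel's inequality also gives
$$\partial\psi(y)=J\,\partial\Psi(J^*y)\qquad(y\in Y).\tag{8}$$

For $a\in\operatorname{int}\operatorname{dom}h$, let $\Phi_a$ be the conjugate of $s\mapsto h(a+Js)$. As $h$ is continuous at $a$, the usual formula for the conjugate of a composition gives
$$\Phi_a(w)=\min\{\varphi(y)-\langle a,y\rangle:J^*y=w\},\tag{9}$$
with attainment whenever the value is finite.

Let $w\in O$ and $r\in\partial\Phi_a(w)\overset{*}{-}\partial\Psi(w)$. Since $\partial\Psi(w)\ne\emptyset$, the value $\Phi_a(w)$ is finite. Choose $y$ attaining the minimum in (9). For $s\in\partial\Psi(w)$, the relation $r+s\in\partial\Phi_a(w)$ reads
$$h(a+Jr+Js)+\varphi(y)=\langle a+Jr+Js,y\rangle .$$
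By (8), $y\in T(a+Jr)\cap R$. For two such triples $(w,r,y)$ and $(w',r',y')$, statement (iv) gives
$$\langle r-r',w-w'\rangle=\langle Jr-Jr',y-y'\rangle\ge0 .$$
Lemma 3, applied in $Z^*$, shows that $\Phi_a-\Psi$ is convex on $O$.

Finally,
$$\langle a,y\rangle-h(a)\le\langle a,y\rangle+\Phi_a(J^*y)\le\varphi(y),$$
and the supremum of the left side over $a\in\operatorname{int}\operatorname{dom}h$ is $\varphi(y)$. On the convex set $(J^*)^{-1}(O)$ we therefore have
$$d(y)=\sup_{a\in\operatorname{int}\operatorname{dom}h}\{\langle a,y\rangle+(\Phi_a-\Psi)(J^*y)\},$$
a supremum of convex functions. ∎

We can now characterise (2) without assuming any qualification condition.

**Theorem 4.** *Let $X$ be a Banach space and $h,k\in\Gamma_0(X)$. The following statements are equivalent:*

(a) *$h\boxminus k$ is proper and $\partial(h\boxminus k)=\partial h\boxminus\partial k$;*

(b) *$k^*$ is finite and Mackey continuous on $X^*$, and $h^*-k^*$ is convex.*

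*If $X$ is reflexive, or if $h$ is finite and continuous at some point, they are also equivalent to:*

(c) *$\partial h\boxminus\partial k$ is monotone.*

**Proof:** The implication (b) ⇒ (a) is Volle's theorem, contained in Theorem 3. Clearly (a) implies (c).

We show that (c) implies (H1) in any Banach space. If two distinct points $y_1,y_2$ lay outside $R$, monotonicity would give $\langle x_1-x_2,y_1-y_2\rangle\ge0$ for all $x_1,x_2\in X$, which is impossible. So $R$ contains the complement of a point. The convex set $\operatorname{dom}\psi\supset R$ is then all of $Y$. By (F2), $\psi$ is continuous on that complement. Being finite and convex, it is continuous everywhere.

Thus either of (a) and (c) implies (H1), and hence (Q). The convexity of $d$ follows from the implication (iii) ⇒ (i) of Theorem 3 in case (a), and from (iv) ⇒ (i) in case (c). ∎

We do not know whether (c) implies (H2) when $X$ is nonreflexive and $\operatorname{dom}h$ has empty interior.

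**Example:** Let $X$ be any Banach space and $K\subset X$ a nonempty weakly compact convex set. Let $h:X\to\mathbb R$ be convex and bounded on bounded sets, and take $k=I_K$. Then (H1) holds, and
$$g(x)=\sup_{u\in K}h(x+u)$$
is finite and continuous. By Theorem 4, formula (2) holds exactly when $\partial h\boxminus\partial I_K$ is monotone.

The Corollary applies whether or not this is so. If $y\in M(x)$ and $u\in\partial\psi(y)$, then $y\in\partial h(x+u)$ and $g(x)=h(x+u)$. Conversely, $\partial h(x+u)\subset\partial g(x)$ for every maximiser $u$. Hence, outside a $\sigma$-porous set, the supremum is attained and
$$\partial g(x)=\bigcup\{\partial h(x+u):u\in K,\ h(x+u)=g(x)\}.$$
At these points the lower estimate of Hiriart-Urruty and Mazure [11], in the form given in [23], is an equality. Taking $h=\|\cdot\|$ recovers Lau's theorem [13] for convex $K$, with a $\sigma$-porous exceptional set.
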